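# ONE SQUARE SUFFICES TO BOUND PERTURBATION BIAS UNDER ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise added to token embeddings shifts the expected gradient during fine-tuning. Anonymous (2026) bounds the effect of this shift on Adam, up to a remainder that couples momentum with the adaptive scaling. That proof computes the conditional drift of an auxiliary sequence, estimates three cross terms one at a time, and then bounds several auxiliary second moments. We show that the theorem is the expectation of a deterministic inequality, obtained by adding one nonnegative square to the smoothness inequality. No cross term is estimated, and the only probabilistic input is the mean square length of an Adam step. The result has the same remainder as the original and no larger constants, and it does not need the noise to be centered. The coefficient of the bias term falls from 3 to 1, which is optimal.

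## 1 INTRODUCTION

Embedding noise regularizes supervised fine-tuning (Jain et al., 2024), at the price of a biased gradient. Anonymous (2026), which we call the *source paper*, proposes to scale the noise variance with the learning rate (LR). Its main result, Theorem 1, bounds a weighted average of squared clean gradient norms under Adam (Kingma and Ba, 2015). The bias term of this bound is constant under fixed noise and vanishes when the noise follows a vanishing LR with divergent sum.

Two features make the theorem look delicate. The Adam denominator depends on the current sample, so it is correlated with the noise. In addition, bias and momentum perturb the descent direction at the same time. The original proof meets the first feature with a conditional covariance and the second with three applications of Young's inequality. Neither device is needed. We make two contributions.

- We prove the theorem in full, including the explicit step size terms of Corollary 3 of the source paper. The argument treats each sample path separately and handles bias and momentum with one exact identity.
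- We show that the resulting bias coefficient cannot be improved, and that for the usual Adam parameters a version of the bound holds on every path with no moment assumption.

## 2 RELATED WORK

**Auxiliary sequences for momentum.** Extrapolating the iterate to cancel momentum was used for the heavy-ball method by Ghadimi et al. (2015) and for stochastic nonconvex problems by Yang et al. (2016). Chen et al. (2019) apply it to Adam-type methods with bounded unbiased gradients. Alacaoglu et al. (2020) avoid the auxiliary sequence for AMSGrad. We keep it because the remainder in the theorem is defined through it.

**Biased gradients.** Ajalloeian and Stich (2020) analyze biased stochastic gradient descent with the inequality $2\langle g,g+d\rangle\ge\|g\|^2-\|d\|^2$. Our square extends this step to gradients taken at two different points. The identity behind it is the classical four-point identity, familiar from splitting methods (He and Yuan, 2012). Surendran et al. (2024) treat biased Adagrad, RMSProp, and AMSGrad with bounded stochastic gradients.

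**Bounds for Adam.** Adam can fail to converge (Reddi et al., 2018). Défossez et al. (2022) give a short analysis for bounded unbiased gradients. Jin et al. (2026) use a pathwise descent estimate along an auxiliary sequence, for centered heavy-tailed noise and a second-moment rate tied to the horizon. These results have other hypotheses and conclusions than the theorem considered here. Its only earlier proof that we know is Appendix C.2 of the source paper, from which we take the setting, the auxiliary sequence with its increment formula, and the remainder.

## 3 METHOD

### 3.1 ADAM WITH A BIASED GRADIENT

Let $f:\mathbb R^n\to\mathbb R$ be the clean objective. The initial point $x_1$, the LRs $\eta_t\ge0$, and the noise variances $s_t\ge0$ are deterministic. At update $t$ the optimizer receives

$$\hat g_t=g_t+d_t+\varepsilon_t,\qquad g_t=\nabla f(x_t), \tag{1}$$

where $d_t$ is the gradient shift and $\varepsilon_t$ is the remaining noise. Fix $b_1,b_2\in[0,1)$ and $\epsilon_{\rm A}>0$. Starting from $m_0=\psi_0=0$, Adam computes

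$$\begin{aligned}
m_t&=b_1m_{t-1}+(1-b_1)\hat g_t, &\psi_{t,i}&=b_2\psi_{t-1,i}+(1-b_2)\hat g_{t,i}^2,\\
x_{t+1}&=x_t-A_tm_t, & A_t&=q_t\operatorname{diag}\Bigg(\frac1{\sqrt{\psi_{t,i}/(1-b_2^t)}+\epsilon_{\rm A}}\Bigg),
\end{aligned} \tag{2}$$

with $q_t=\eta_t/(1-b_1^t)$. We set $q_0=0$ and $A_0=0$, and write

$$p=\frac1{\epsilon_{\rm A}},\qquad \lambda=\frac{b_1}{1-b_1},\qquad S_T=\sum_tq_t,\qquad \Delta=f(x_1)-\inf f,\qquad \|v\|_A^2=\langle v,Av\rangle .$$

Sums over $t$ run from $1$ to $T$. By construction, $0\preceq A_t\preceq pq_tI$.

### 3.2 THE BOUND TO BE PROVED

The statement involves an auxiliary point, its gradient, and a residual,

$$z_t=x_t-\lambda A_{t-1}m_{t-1},\qquad y_t=\nabla f(z_t),\qquad r_t=A_t\varepsilon_t+\lambda(A_t-A_{t-1})m_{t-1}. \tag{3}$$

The stationarity measure and the remainder are

$$\mathcal G_T=\sum_t\mathbb E\|g_t\|_{A_t}^2,\qquad \mathcal J_T=-\sum_t\mathbb E\langle y_t,r_t\rangle . \tag{4}$$

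These are the quantities in Eq. (16) of the source paper. There, $A_t$ and $r_t$ are replaced by their conditional means $q_t\bar P_t$ and $\chi_t$ given the history $\mathcal F_t$ before update $t$. The values agree because $g_t$ and $y_t$ are $\mathcal F_t$-measurable.

With $\mathcal J_T^+=\max\{\mathcal J_T,0\}$ and $S_T>0$, the original theorem asserts

$$\frac{\mathcal G_T}{S_T}\le\frac{2\Delta}{S_T}+3pC_{\rm b}^2\frac{\sum_tq_ts_t^2}{S_T}+\Omega_T+\frac{2\mathcal J_T^+}{S_T}. \tag{5}$$

The step size term, given in Eq. (21) of the source paper, is

$$\Omega_T=\frac{p^2G_2^2}{S_T}\sum_t\Big[2L_0q_t^2+2L_0\lambda^2(q_t+q_{t-1})^2+3L_0^2\lambda^2p\,q_tq_{t-1}^2\Big]. \tag{6}$$

The constants $L_0$, $C_{\rm b}$, and $G_2$ come from the hypotheses in Section 4.

### 3.3 ONE SQUARE FOR BIAS AND MOMENTUM

Smoothness at $z_t$ produces the product $\langle y_t,A_t(g_t+d_t)\rangle$. Momentum has moved its first factor away from $g_t$, and the bias has moved its second. For a symmetric matrix $A\succeq0$ and any vectors $y,g,d$,

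$$\|y+d\|_A^2=2\langle y,A(g+d)\rangle+\|d\|_A^2+\|y-g\|_A^2-\|g\|_A^2. \tag{7}$$

To check this, substitute $\|y-g\|_A^2-\|g\|_A^2=\|y\|_A^2-2\langle y,Ag\rangle$. The four terms on the right are the product from smoothness, the cost of the bias, the cost of momentum, and the quantity to be bounded. The left side is nonnegative, so nothing has to be split.

## 4 ANALYSIS

Both step size errors are collected in

$$w_t=L_0\big(q_t+\lambda(q_t+q_{t-1})\big)^2+L_0^2\lambda^2p\,q_tq_{t-1}^2 .$$

**Theorem 1** (Bias bound for Adam)**.** *Suppose that (i) $f$ is bounded below and $\nabla f$ is $L_0$-Lipschitz, (ii) $\hat g_t$ is decomposed as in Eq. (1), (iii) $\|d_t\|\le C_{\rm b}s_t$, and (iv) $\mathbb E\|\hat g_t\|^2\le G_2^2$ for all $t$. Then*

$$\mathcal G_T\le2\Delta+pC_{\rm b}^2\sum_tq_ts_t^2+p^2G_2^2\sum_tw_t+2\mathcal J_T. \tag{8}$$

*In particular, Eq. (5) holds. Moreover, $\Omega_T\to0$ whenever $\eta_t\to0$ and $S_T\to\infty$.*

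Appendix A contains the whole proof. The hypotheses are those of the source paper without its condition $\mathbb E[\varepsilon_t\mid\mathcal F_t]=0$. As in the original, the LR need not be small or monotone.

**Proposition 1** (The bias coefficient is optimal)**.** *For every $c<1$, Theorem 1 becomes false if $pC_{\rm b}^2$ in Eq. (8) is replaced by $c\,pC_{\rm b}^2$.*

Appendix B.1 gives an example in which the shift cancels the gradient and Adam never moves.

Hypothesis (iv) serves only to bound the steps and to make the expectations finite. For the usual parameters, Adam bounds its own steps, which gives a statement without expectations.

**Proposition 2** (A bound on every path)**.** *Suppose that (i)–(iii) hold and $b_1^2<b_2$. Let $\kappa^2=(1-b_1)^2/\big((1-b_2)(1-b_1^2/b_2)\big)$. Then every run satisfies*

$$\sum_t\|g_t\|_{A_t}^2\le2\Delta+pC_{\rm b}^2\sum_tq_ts_t^2+n\kappa^2\sum_tw_t-2\sum_t\langle y_t,r_t\rangle . \tag{9}$$

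We prove this in Appendix B.2. Neither proposition is used for Theorem 1.

## 5 COMPARISON

Table 1 lists the steps of the two proofs. Both telescope the smoothness inequality along $z_t$. The savings come from three choices. We sum before taking expectations, so the correlation between $A_t$ and $\varepsilon_t$ never has to be examined. We use Eq. (7) in place of the cross term estimates. Finally, we measure the increment of $z_t$ by two actual Adam steps, so the change $A_t-A_{t-1}$ never has to be bounded.

| Step | Source paper | This paper |
|---|---|---|
| Smoothness along $z_t$ | used | used |
| Conditional drift and covariance | computed at each update | not needed |
| Cross terms | three, each by Cauchy–Schwarz and Young | none estimated |
| Term containing $A_t-A_{t-1}$ | bounded in mean square | not estimated |
| Second moments | momentum, gradient mismatch, adaptation term, auxiliary increment | one bound on the step, used in two terms |
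| Bias coefficient | 3 | 1 (optimal) |

Table 1: **Steps of the two proofs.** The middle column describes Proposition 7 and Corollary 3 of the source paper, which together prove its Theorem 1.

## 6 CONCLUSION

The perturbation bias bound for Adam follows from smoothness and one nonnegative square. Its core is deterministic, and it uses the adaptive scaling only through $0\preceq A_t\preceq pq_tI$. The same proof therefore covers any preconditioner with this property, whether or not it is diagonal.

## LIMITATIONS

Like the original, Theorem 1 leaves $\mathcal J_T$ uncontrolled and does not show that Adam converges. If $\varepsilon_t$ is not centered, its mean contributes to $\mathcal J_T$. Proposition 1 concerns only the bias coefficient, and we do not claim that the step size terms are optimal.

## A PROOF OF THEOREM 1

**On each path.** Let $u_t=A_tm_t$ be the Adam step, so that $z_t=x_t-\lambda u_{t-1}$. The momentum recursion reads $(1+\lambda)m_t=\hat g_t+\lambda m_{t-1}$, and hence

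$$z_t-z_{t+1}=(1+\lambda)u_t-\lambda u_{t-1}=A_t(g_t+d_t)+r_t. \tag{10}$$

The square in Eq. (7) and the standard quadratic upper bound for an $L_0$-smooth function give

$$\begin{aligned}
\|g_t\|_{A_t}^2&\le2\langle y_t,A_t(g_t+d_t)\rangle+\|d_t\|_{A_t}^2+\|y_t-g_t\|_{A_t}^2,\\
2f(z_{t+1})-2f(z_t)&\le-2\langle y_t,z_t-z_{t+1}\rangle+L_0\|z_t-z_{t+1}\|^2 .
\end{aligned}$$

Add the two lines. By Eq. (10), the inner products combine to $-2\langle y_t,r_t\rangle$. Now sum over $t$, using $z_1=x_1$, hypothesis (iii), $A_t\preceq pq_tI$, and $\|y_t-g_t\|\le L_0\lambda\|u_{t-1}\|$:

$$\begin{aligned}
\sum_t\|g_t\|_{A_t}^2\le{}&2\Delta+pC_{\rm b}^2\sum_tq_ts_t^2-2\sum_t\langle y_t,r_t\rangle\\
&+\sum_t\Big[L_0\|(1+\lambda)u_t-\lambda u_{t-1}\|^2+L_0^2\lambda^2p\,q_t\|u_{t-1}\|^2\Big].
\end{aligned} \tag{11}$$

**In expectation.** Write $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. The vector $m_t$ is a fixed convex combination of $0,\hat g_1,\dots,\hat g_t$, so (iv) gives

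$$\|u_t\|_{L^2}\le pG_2q_t.$$

It follows that $x_t$ and $z_t$ are square integrable, and then so are $g_t$, $y_t$, $\varepsilon_t$, and $r_t$. Every term of Eq. (11) is therefore integrable. By the triangle inequality in $L^2$, the bracket has mean at most $p^2G_2^2w_t$. This proves Eq. (8).

**The original form.** Since $(a+b)^2\le2a^2+2b^2$, we have $p^2G_2^2\sum_tw_t\le S_T\Omega_T$, and Eq. (5) follows on dividing by $S_T$. If $\eta_t\to0$, then $q_t\to0$. For any $\delta>0$, the $t$th summand in Eq. (6) is then eventually at most $\delta(q_t+q_{t-1})$. If also $S_T\to\infty$, this gives $\limsup_T\Omega_T\le2p^2G_2^2\delta$, so $\Omega_T\to0$. □

## B PROOFS OF THE ADDITIONAL RESULTS

### B.1 PROOF OF PROPOSITION 1

Fix $C_{\rm b},s>0$. Take $n=1$, $f(x)=x^2/2$, $\eta_t=1/t$, and

$$s_t=s,\qquad x_1=C_{\rm b}s,\qquad d_t=-C_{\rm b}s,\qquad \varepsilon_t=0.$$

By induction, $\hat g_t=m_t=\psi_t=0$ and $x_t=x_1$ for all $t$. Hypotheses (i)–(iv) hold, with $A_t=pq_t$ and $r_t=0$. Thus $\mathcal G_T=pC_{\rm b}^2s^2S_T$ and $\mathcal J_T=0$. The series $\sum_tw_t$ converges while $S_T\to\infty$, so the bound with coefficient $c<1$ fails for large $T$. □

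### B.2 PROOF OF PROPOSITION 2

We use a standard weighted Cauchy–Schwarz estimate for the Adam moments (see, for example, Fan and Szepesvári, 2026). In each coordinate,

$$m_{t,i}^2=(1-b_1)^2\Big(\sum_{k=1}^tb_1^{t-k}\hat g_{k,i}\Big)^2\le(1-b_1)^2\Big(\sum_{k=1}^t(b_1^2/b_2)^{t-k}\Big)\Big(\sum_{k=1}^tb_2^{t-k}\hat g_{k,i}^2\Big)\le\kappa^2\psi_{t,i}.$$

The denominator in Eq. (2) exceeds $\sqrt{\psi_{t,i}}$, so $\|u_t\|\le\sqrt n\,\kappa q_t$. The bracket in Eq. (11) is therefore at most $n\kappa^2w_t$. Since Eq. (11) was derived without hypothesis (iv), Eq. (9) follows. □
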